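# The Pulse Area of the One-Qubit Approximant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single qubit that re-uploads its input through $z$ rotations is a universal approximant. When these rotations are virtual, the physical cost of a circuit is its pulse area, the total angle of its $y$ rotations. We determine the worst-case area needed for the unscaled expectation $\langle Z\rangle$ to approximate a one-hidden-layer cosine network uniformly within $\varepsilon$. Depth, frequencies and the number of neurons are unrestricted. For networks with values in $[-1,1]$ and absolute coefficient sum at most $B>1$, the area is

$$\frac{c_*+o(1)}{\varepsilon\ln(1/\varepsilon)}\;\min_{k=1,2,\dots}\frac{B^k}{k},\qquad c_*=\frac{\pi}{8}\max_{s>0}\frac{s^2}{\cosh s}\approx0.418 .$$

The same law, constant included, holds with any number of qubits, free phase and permutation gates, and mid-circuit measurements with feed-forward, provided classical randomness is not free. If the values are confined to $[-\eta,\eta]$ with $0<\eta<1$, the worst-case area falls to $\Theta(\ln(1/\varepsilon))$. A single function with an absolutely convergent Fourier series attains the first rate, up to a factor that vanishes arbitrarily slowly.

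## I. Introduction

A quantum device evaluates a function by being driven for some time and then measured. Once a family of circuits is known to reach every continuous target, the next question is how much driving a given accuracy requires, and whether a larger device would need less.

Classical approximation theory has a counterpart of this question. The cost of a neural network can be measured by the sum of its absolute output coefficients instead of the number of neurons [1]. Pérez-Salinas, López-Núñez, García-Sáez, Forn-Díaz and Latorre [2] gave a one-qubit analogue of the Universal Approximation Theorem (UAT), built on data re-uploading [3]. Their $z$ rotations carry the weights and biases, and their $y$ rotations take the place of the coefficients. In their experiment the $z$ rotations are virtual [4], and only the $y$ rotations are microwave pulses. The analogue of the coefficient sum is thus a physical quantity, the pulse area. At a fixed maximal drive strength it is proportional to the shortest driving time.

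Most later work counts layers, parameters or qubits [5–7]. The closest lower bound is due to Shaya and Pira [8]. It concerns the cumulative cohering power, which is comparable to the area, and the requirement it gives never exceeds the constant 2. In quantum signal processing, Dong, Lin, Ni and Wang [9] obtain summable angles when the coefficient sum of the target is below about $0.902$. They also bound the coefficient sum of the output by an exponential of the total angle, which for our targets gives only a constant lower bound. Summability of the angles for exact representations at one fixed frequency is studied further in [10, 11]. On the constructive side, uniform amplification [12] yields area $O(\varepsilon^{-1}\ln(1/\varepsilon))$ for a fixed coefficient sum.

Here we find the exact asymptotic cost, with a construction on one qubit and a matching lower bound for registers of any size. The analogy between angles and coefficients turns out to fail badly. Networks with coefficient sum $1$ need area at most $\pi$ at every accuracy, whereas networks with coefficient sum $1.01$ and values in $[-1,1]$ can need area of order $1/(\varepsilon\ln(1/\varepsilon))$.

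The lower bound rests on a network $G$ built from a random code. On average over suitable inputs, every circuit of bounded area behaves as if it could only apply pulses proportional to powers of $G/B$, whatever frequencies it uploads. Its output then extends analytically to values of $G$ that no input attains, and unitarity keeps it bounded there. What remains is an extremal problem in one complex variable, which a parabolic cylinder function solves asymptotically.

Several ideas have antecedents. Unattained values of this kind are the "invisible spectrum" behind the Wiener–Pitt phenomenon [13]. The conflict between linearity and boundedness also governs linear Bernoulli factories [14]. Random parity constraints and truncated densities come from sum-of-squares lower bounds [15]. The squaring potential in Lemma 1 comes from list decoding and linear hashing [16], and the slit-domain comparison in Lemma 4 is in the spirit of [17].

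Section II defines the model and states the theorems. Section III relates them to experimental protocols, and Sec. IV concludes. The proofs are in the appendices.

## II. Pulse area of the single-qubit approximant

### A. Set-up of the problem

Inputs lie in $[0,1]^m$ for a fixed $m\ge1$. We write $R_a(\theta)=e^{-i\theta\sigma_a/2}$ and $L=\ln(1/\varepsilon)$.

**Definition 1.** A *network* is a finite sum $G(x)=\sum_n\gamma_ne^{iw_n\cdot x}$ with distinct $w_n\in\mathbb R^m$ and $\gamma_n\in\mathbb C$. Its coefficient sum is $\|G\|_1=\sum_n|\gamma_n|$. The class $\mathcal N(B,\eta)$ consists of the real-valued networks with $\|G\|_1\le B$ and $|G|\le\eta$ on $[0,1]^m$.

Real-valued networks are the cosine networks that serve as the classical benchmark in [2]. The norm is submultiplicative.

**Definition 2.** A *single-qubit circuit* is a finite product

$$U(x)=\prod_jR_y(2\varphi_j)\,R_z(2\omega_j\cdot x+2\alpha_j).$$

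Its output is $f(x)=\langle0|U^\dagger ZU|0\rangle$, and its area is $\sum_j2|\varphi_j|$.

These are the UAT gates of [2] with the readout of its $Z$ benchmark. The lower bounds hold in a wider model.

**Definition 3.** A *general circuit* acts on $\mathbb C^d$, for any $d$, and starts in the basis state $|0\rangle$. It is a finite sequence of gates of two kinds.

- A *free gate* maps $|s\rangle$ to $e^{i(\omega_s\cdot x+\alpha_s)}|\sigma(s)\rangle$, where $\sigma$ is a permutation. Its area is zero.
- A *pulse* applies rotations $R_y(2\varphi_b)$ to disjoint pairs $b$ of basis states. Its area is $2\max_b|\varphi_b|$.

Areas add along the circuit. The output is the expectation of a fixed diagonal observable of norm at most one.

For a real target $z$, let $\mathcal A_\varepsilon(z)$ be the infimum of the areas of single-qubit circuits with $\sup_x|f(x)-z(x)|\le\varepsilon$. Define $\mathcal A^*_\varepsilon(z)$ in the same way with general circuits, so that $\mathcal A^*_\varepsilon\le\mathcal A_\varepsilon$.

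### B. Two theorems on pulse area

We begin with the elementary case in which angles do behave like coefficients.

**Proposition 1.** *If $G\in\mathcal N(1,1)$, then $\mathcal A_\varepsilon(G)\le\pi$ for every $\varepsilon>0$.*

#### Targets that fill the range

For $B>1$, put

$$\beta(B)=\min_{k=1,2,\dots}\frac{B^k}{k},\qquad c_*=\frac\pi8\max_{s>0}\frac{s^2}{\cosh s}.$$

**Theorem 1 (Area law).** *For every $m\ge1$ and $B>1$,*

$$\lim_{\varepsilon\to0}\;\varepsilon L\sup_{G\in\mathcal N(B,1)}\mathcal A_\varepsilon(G)=\lim_{\varepsilon\to0}\;\varepsilon L\sup_{G\in\mathcal N(B,1)}\mathcal A^*_\varepsilon(G)=c_*\,\beta(B).$$

The integer $k$ describes the optimal circuit, which drives the qubit essentially with $G^k$. This signal costs $B^k$ and has slope $k$ where $G=1$. For $B\ge2$ the best choice is $k=1$, so $\beta(B)=B$. The best power increases at $B=2,\tfrac32,\tfrac43,\dots$, and $\beta(B)\sim e(B-1)$ as $B\to1$.

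The hard network depends on $\varepsilon$. Almost the same rate is forced by one fixed target.

**Corollary 1.** *Let $B>1$, and let $\lambda(\varepsilon)>0$ tend to zero with $\varepsilon$. There is a 1-periodic function $z$ with values in $[0,1]$, whose Fourier coefficients have absolute sum at most $B$, such that $\mathcal A^*_\varepsilon(z)\ge\lambda(\varepsilon)/(\varepsilon L)$ for all small $\varepsilon$.*

#### Targets with a margin

**Theorem 2.** *Fix $m\ge1$, $B>1$ and $0<\eta<1$. As $\varepsilon\to0$, the suprema of $\mathcal A_\varepsilon$ and of $\mathcal A^*_\varepsilon$ over $\mathcal N(B,\eta)$ are both $\Theta(\ln(1/\varepsilon))$, with constants depending on $B$ and $\eta$.*

Appendix A proves the lower bounds. Appendix B proves the upper bounds and Proposition 1, and Appendix C proves Corollary 1.

#### Differences between regimes

Any fixed margin below the extreme eigenvalues of $Z$ lowers the worst-case cost exponentially, but no margin makes it bounded when $B>1$. The cost can be removed by approximating $G/B$ and multiplying the measured mean by $B$. This enlarges the sampling error by the same factor, and it lies outside the unit-norm readout of Definitions 2 and 3.

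## III. Consequences for experimental implementations

*Measurements and feed-forward.* Definition 3 covers finite protocols that measure in the computational basis and choose later gates from the outcomes, with the area taken as the maximum over branches. To see this, copy each outcome to a fresh register by a free gate. Use accumulated area as a common clock, and cut all pulses at the clock values where any branch changes gate. Between cuts, the branches together perform one pulse controlled by the record. Random bits must be generated by pulses, since a free random choice of circuit is not part of the model.

*Amplitude readout.* The quantum UAT of [2] is stated for the amplitude $\langle1|U|0\rangle$. A Hadamard test turns its real part into the output of a general circuit, with additional area $\pi$. All our lower bounds therefore apply to this readout as well.

*Cohering power.* In [8], a qubit gate that tilts the $z$ axis by $\theta\in[0,\pi]$ is charged $\sin\theta$. Since $R_y(\pi)$ is a free gate, the same gate has general area at most $\min(\theta,\pi-\theta)\le\frac\pi2\sin\theta$. For a qubit that starts in $|0\rangle$, the cumulative cohering power needed for a target $z$ is thus at least $\frac2\pi\mathcal A^*_\varepsilon(z)$. In the worst case it diverges at least at the rates of Theorems 1 and 2.

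## IV. Conclusions

We have determined the leading term of the worst-case pulse area needed to reproduce a real cosine network with values in $[-1,1]$ and a bounded coefficient sum. Reference [2] leaves open whether multi-qubit circuits are more flexible than the one-qubit approximant. For this class of targets and this resource, they do not improve even the leading constant.

The hard networks are very large, and we have not optimized their size or the number of layers in the constructions. We have also not determined the constant for complex targets or for protocols with free classical randomness.

## Appendix A: Proof of the lower bounds

It suffices to take $m=1$, because a target can ignore the other coordinates.

### 1. A code with prescribed moments

For $y\in\{\pm1\}^n$, write $y^S=\prod_{i\in S}y_i$ and $\bar y=\frac1n\sum_iy_i$. A *code* of dimension $r$ is a coset $C$ of a subgroup of order $2^r$. We identify two monomials if they agree on $C$ up to sign. This leaves $2^r$ classes, which are orthonormal under the uniform average $\mathbb E_C$.

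**Lemma 1.** *Fix $0<\kappa_0<1$, a finite set $\mathcal K\subset(-\kappa_0,\kappa_0)$ and $\delta>0$. For all large $M$, and then all large $n$, there is a code $C$ with the following properties.*

*(a) $|\bar y|\le\kappa_0$ on $C$.*

*(b) No $y^S$ with $1\le|S|\le3M$ is constant on $C$.*

*(c) For each $\kappa\in\mathcal K$ and each set $J$ of at most $M$ coordinates, some probability distribution $\rho_{\kappa,J}$ on $C$ satisfies*

$$\bigl|\mathbb E\,y^S-\kappa^{|S|}\mathbf 1[S\cap J=\emptyset]\bigr|\le\delta\qquad(|S|\le M).$$

*It also satisfies $|\mathbb E\chi|\le\delta$ for every monomial $\chi$ whose class contains no monomial of degree at most $M$.*

*Proof.* Let $I(t)=\frac{1+t}2\log_2(1+t)+\frac{1-t}2\log_2(1-t)$. Choose $\kappa_1$ with $\max_{\mathcal K}|\kappa|<\kappa_1<\kappa_0$, and put

$$\gamma=\tfrac12\bigl(I(\kappa_0)-I(\kappa_1)\bigr),\qquad r=\lfloor n(I(\kappa_1)+\gamma)\rfloor .$$

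Start from $C_n=\{\pm1\}^n$ and set $C_{j-1}=\{y\in C_j:\chi_0(y)=s\}$. Here $\chi_0$ represents a uniformly random nonconstant class on $C_j$, and $s$ is a uniform sign. Let $C=C_r$.

At most $2\cdot2^{n(1-I(\kappa_0))}$ points violate (a), and each survives with probability $2^{r-n}$. A given nonconstant monomial becomes constant with probability at most $\sum_{j>r}(2^j-1)^{-1}\le2^{1-r}$. Hence (a) and (b) hold with probability $1-o(1)$.

For (c), define on the full cube

$$p=\prod_{i\notin J}(1+\kappa y_i),\qquad q=p\,\mathbf 1[|\bar y|\le\kappa_1],\qquad g=q-p^{\le M},$$

where $p^{\le M}$ is the part of $p$ of degree at most $M$. The law of large numbers gives $\mathbb E|p-q|\to0$, uniformly in $J$. So for large $n$, every Fourier coefficient of $g$ has modulus at most $\theta=2\kappa_0^M$. Also $\prod_i(1+\kappa y_i)\le2^{nI(\bar y)}$, so $q=O(2^{nI(\kappa_1)})$. As $\mathbb Eq\le1$, Parseval's identity gives

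$$\sum_S\hat g(S)^2\le2\,\mathbb Eq^2+2(n+1)^M=O(2^{nI(\kappa_1)}).$$

Define $\lambda$ by $e^{\lambda\theta}=2^{\gamma n/2}$. Let $\Phi_j\ge1$ be the average of $c(\chi)=\cosh(\lambda\,\mathbb E_{C_j}[g\chi])$ over the classes on $C_j$. We have

$$\mathbb E_{C_{j-1}}[g\chi]=\mathbb E_{C_j}[g\chi]+s\,\mathbb E_{C_j}[g\chi\chi_0].$$

Therefore the mean of $\Phi_{j-1}$ over $s$ is the average of $c(\chi)c(\chi\chi_0)$ over $\chi$. Averaging this over all classes $\chi_0$ gives $\Phi_j^2$. By Cauchy–Schwarz the excluded constant class gives the largest term, so $\mathbb E[\Phi_{j-1}\mid C_j]\le\Phi_j^2$. Jensen's inequality now yields

$$\mathbb E\ln\Phi_r\le2^{n-r}(\Phi_n-1)\le2^{-r}\lambda^2e^{\lambda\theta}\sum_S\hat g(S)^2=O(n^22^{-\gamma n/2}).$$

There are $O(n^M)$ pairs $(\kappa,J)$. By Markov's inequality, with probability $1-o(1)$ all of them have $\Phi_r\le2$. In that event every monomial satisfies

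$$|\mathbb E_C[g\chi]|\le(r+2)\ln2/\lambda\le2\theta/\gamma .$$

By (b), $\mathbb E_C[p^{\le M}\chi]$ is exactly the value prescribed in (c). In particular $|\mathbb E_Cq-1|\le2\theta/\gamma$. Take $\rho_{\kappa,J}$ proportional to $q$ on $C$. Since $\theta/\gamma\to0$ as $M\to\infty$, this proves (c). ∎

### 2. The hard network

The next lemma says that, on average, arbitrary uploads act like powers of one number $\kappa$. We write $Z^+=Z$ and $Z^-=\bar Z$.

**Lemma 2.** *Fix $B>1$, $0<\eta\le1$, $p\in\mathbb N$, $\delta>0$ and a finite set $\mathcal K\subset(-\eta/B,\eta/B)$. There is a 1-periodic $G\in\mathcal N(B,\eta)$ such that, for every finitely supported probability measure $\nu$ on $\mathbb R$, one can find*

- *integers $k(w)\ge0$,*
- *random variables $Z_w$ on a common finite probability space, with $|Z_w|\le1$, and*
- *random inputs $x_\kappa\in[0,1]$ with $|\mathbb EG(x_\kappa)-B\kappa|\le\delta$ for $\kappa\in\mathcal K$,*

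*for which the following holds. For all $\kappa\in\mathcal K$, all $q\le p$ and every choice of $q$ signs,*

$$\int\Bigl|\,\mathbb E\prod_{l=1}^qe^{\pm iw_lx_\kappa}-\mathbb E\prod_{l=1}^qZ^\pm_{w_l}\kappa^{k(w_l)}\Bigr|\,d\nu^{\otimes q}\le\delta.\tag{A1}$$

*Proof.* It is enough to obtain errors $O(B\delta)$ and $O(p^2\delta)$. We may assume $0\in\mathcal K$.

*Construction.* Put $\kappa_0=\eta/B$, and choose $D\ge4/\delta$ with $\kappa_0^{D/2}\le\delta$. Apply Lemma 1 with

$$M\ge17pD(1+2/\delta)^p+16D^2/\delta,\qquad n\ge M/\delta .$$

Parametrize $C$ bijectively by $t\in\mathbb Z^r$ modulo 2, as $y_i(t)=s_i(-1)^{v_i\cdot t}$ with $s_i=\pm1$ and $v_i\in\{0,1\}^r$. Choose an integer $N\ge\max(M,2r/\delta)$, and then a large even integer $K$. Set

$$G(x)=\frac Bn\sum_{i=1}^ns_i\prod_{j:\,v_{ij}=1}\cos(\pi K^jx).$$

Then $\|G\|_1\le B$. The expression is affine in each cosine, so (a) gives $|G|\le\eta$.

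For $t\in\{0,\dots,2N-1\}^r$, let $x(t)=\sum_{j=1}^rt_jK^{-j}$. We have $K^jx(t)=t_j+O(N/K)$ modulo 2. So for $K$ large, $x(t)\in[0,1]$ and $|G(x(t))-B\bar y(t)|\le\delta$.

A set $J$ with $|J|\le M$ will be chosen below. Put $x_\kappa=x(t'+2t'')$, where $t'\in\{0,1\}^r$ has the law $\rho_{\kappa,J}$ and $t''$ is independent and uniform on $\{0,\dots,N-1\}^r$. Denote the expectation over $t=t'+2t''$ by $\mathbb E_\kappa$. Property (c) gives $\mathbb EG(x_\kappa)=B\kappa+O(B\delta)$.

*Lengths of frequencies.* On these inputs, a real frequency $w$ acts through its image $(wK^{-j})_j$ in the torus $(\mathbb R/2\pi\mathbb Z)^r$. From now on we work in this torus and write $e_w(t)=e^{iw\cdot t}$. With $v_S=\sum_{i\in S}v_i$ and $\|\cdot\|_\infty$ the distance to zero in the torus, define

$$|w|=\min_S\bigl(|S|+N\|w-\pi v_S\|_\infty\bigr).$$

This length is even and subadditive. By (b) and $N\ge M$, the minimizer $S(w)$ is unique when $|w|\le M$. For the same reasons, $S(w\pm w')=S(w)\triangle S(w')$ whenever all three lengths are at most $M$.

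Write $w=\pi v+h$ with $v\in\{0,1\}^r$ and $\|h\|_\infty\le\pi/2$, and let $\Delta(w)=\mathbb E\,e^{2iw\cdot t''}$. Summing a geometric series gives $|\Delta(w)|\le2/(N\|h\|_\infty)$. Also $|e^{ih\cdot t'}-1|\le r\|h\|_\infty$. Hence $\mathbb E_\kappa e_w$ is within $2r/N\le\delta$ of $\Delta(w)\,\mathbb E(-1)^{v\cdot t'}$. Property (c) then gives

$$\bigl|\mathbb E_\kappa e_w-\Delta(w)\,s^{S}\kappa^{|S|}\mathbf 1[S\cap J=\emptyset]\bigr|\le2\delta\qquad(|w|\le M,\ S=S(w)),\tag{A2}$$

$$|\mathbb E_\kappa e_w|\le3\delta\qquad(|w|>D).\tag{A3}$$

For (A3), note that either $N\|h\|_\infty>D/2$, or every $S$ with $v_S=v$ modulo 2 has $|S|>D/2$.

*Choice of $J$.* Call a point $w$ in the support of $\nu$ *heavy* if $\nu\{w':|w-w'|\le2D\}\ge\delta$, and *light* otherwise. Choose a maximal set of heavy points at mutual distances greater than $4D$, and call them centres. There are at most $1/\delta$ centres, and every heavy $w$ has a centre $c(w)$ with $|w-c(w)|\le4D$. Let $J$ be the union of

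- the sets $S(c)$, for all signed sums $c$ of at most $p$ centres with $|c|\le9pD$, and
- the coordinates $i$ with $\nu\{w\text{ heavy}:i\in S(w-c(w))\}\ge\delta/(4D)$.

Then $|J|\le9pD(1+2/\delta)^p+16D^2/\delta\le M$. For heavy $w$, put

$$Q(w)=S(w-c(w))\setminus J,\qquad k(w)=|Q(w)|,\qquad Z_w=e_w(t)\,y^{Q(w)}(t),$$

where $t$ has the law used for $\kappa=0$. For light $w$, put $Z_w=0$ and $k(w)=0$.

*Comparison.* Let $W=\sum_l\pm w_l$. Suppose first that some $w_l$ is light. The second term in (A1) is then zero, and the first is at most $3\delta$ unless $|W|\le D$. With the other frequencies fixed, the values of $w_l$ that give $|W|\le D$ form a set of diameter at most $2D$. If this set contains a light point, its mass is below $\delta$. So these exceptional tuples have mass at most $p\delta$.

Now suppose that all $w_l$ are heavy. By the second part of $J$, the sets $Q(w_l)$ are pairwise disjoint except on tuples of mass at most $p^2\delta$. Assume they are disjoint, with union $Q$. Put $c=\sum_l\pm c(w_l)$ and $W'=W+\pi v_Q$. The two terms in (A1) are

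$$\mathbb E_\kappa e_W\qquad\text{and}\qquad\kappa^{|Q|}s^Q\,\mathbb E_0e_{W'} .$$

We have $|W-c|\le4pD$ and $|W'-W|\le4pD$. If $|c|>9pD$, both terms are at most $3\delta$ by (A3).

Otherwise $S(c)\subset J$, and all lengths involved are at most $17pD\le M$. Additivity gives $S(W)\setminus J=Q$ and $S(W')=S(W)\cap J$. Moreover $\Delta(W')=\Delta(W)$. By (A2), both terms are within $2\delta$ of

$$\Delta(W)\,s^Q\kappa^{|Q|}\,\mathbf 1[S(W)\cap J=\emptyset].$$

The integral in (A1) is therefore $O(p^2\delta)$. ∎

### 3. From the network to the output of a circuit

**Lemma 3.** *Fix $B>1$, $0<\eta\le1$ and $A_0,\delta>0$. There is a 1-periodic $G\in\mathcal N(B,\eta)$ with the following property. For every general circuit with area $A\le A_0$ and output $f$, there is an entire function $F$, real on $\mathbb R$, such that*

$$|F(u)|\le\exp\Bigl(A\sup_{k\ge1}\bigl|\operatorname{Im}\bigl((u/B)^k\bigr)\bigr|\Bigr)\qquad(|u|\le B).\tag{A4}$$

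*Moreover, for $\ell(u)=1-b+bu$ with any $0<b\le1$,*

$$\sup_{-\eta\le u\le\eta}|F(u)-\ell(u)|\le\sup_x|f(x)-\ell(G(x))|+\delta .\tag{A5}$$

*Proof.* *Removing the free gates.* Move all free gates to the end of the circuit. There they only permute the entries of the diagonal observable $O$. Pulse $j$ becomes $e^{\varphi_jP_j(x)}$, with $\varphi_j\ge0$ and $\sum_j\varphi_j=A/2$. Each $P_j$ is a direct sum of zeros and of blocks

$$\begin{pmatrix}0&-\bar c\,e^{-iwx}\\c\,e^{iwx}&0\end{pmatrix},\qquad|c|\le1 .$$

*Bounding the dimension.* View the circuit as an evolution $\dot\psi=P\psi$ for a time $T=A_0/2$, with $P=0$ after the last pulse. Let $|P|$ be the entrywise modulus, which does not depend on $x$. Solve $\dot\mu=|P|\mu$ with $\mu(0)=|0\rangle$. At all times $|\psi_s|\le\mu_s(T)$, and $\sum_s\mu_s(T)\le e^T$.

For $\delta_1<1$, let $\Pi$ project onto the states with $\mu_s(T)\ge\delta_1$. There are at most $e^T/\delta_1$ of them, and $\|(1-\Pi)\psi\|^2\le\delta_1e^T$ at all times. By Duhamel's formula, replacing $P$ by $\Pi P\Pi$ changes the final state by at most $(1+T)(\delta_1e^T)^{1/2}$. This replacement only deletes blocks. After changing $f$ by at most $\delta/4$, we may thus assume that the dimension is at most a number $d$ that depends only on $A_0$ and $\delta$.

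*Substitution.* Let $\nu$ give the frequency of each block of $P_j$ a mass proportional to $\varphi_j$. Take $G$, $Z_w$ and $k(w)$ from Lemma 2, with parameters $p$, $\delta_2$ and $\mathcal K$ to be fixed. Define $\tilde P_j(u)$ by replacing $e^{\pm iwx}$ with $Z_w^\pm(u/B)^{k(w)}$ in every block. For a circuit with $h$ pulses, put

$$F(u)=\mathbb E\,\langle0|e^{-\varphi_1\tilde P_1(u)}\cdots e^{-\varphi_h\tilde P_h(u)}\,O\,e^{\varphi_h\tilde P_h(u)}\cdots e^{\varphi_1\tilde P_1(u)}|0\rangle .$$

Each new block is $(u/B)^{k(w)}$ times an anti-Hermitian matrix of norm at most one. Hence $F$ is real on $\mathbb R$ and satisfies (A4).

Expand $f$ and $F$ as the same power series in two symbols $\zeta^\pm$ per block. This series is majorized coefficientwise by

$$\exp\Bigl(2\sum_j\varphi_j\sum_{\text{blocks of }P_j}(\zeta^++\zeta^-)\Bigr).$$

Its terms of degree $q$ therefore have weights at most $(A_0d)^q/q!$ times $\nu^{\otimes q}$, averaged over signs. By (A1),

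$$|\mathbb Ef(x_\kappa)-F(B\kappa)|\le e^{A_0d}\delta_2+2\sum_{q>p}\frac{(A_0d)^q}{q!} .$$

Choose $p$ and $\delta_2$ so that this is at most $\delta/4$. Then also $|\mathbb E\ell(G(x_\kappa))-\ell(B\kappa)|\le\delta/4$.

Finally, (A4) and Cauchy's estimate give $|F'|\le e^{A_0}/(B-1)$ on $[-1,1]$. If $B\mathcal K$ is a fine enough net in $[-\eta,\eta]$, we obtain (A5). None of these parameters depends on the circuit, so neither does $G$. ∎

### 4. The extremal problem

We use the following classical inequality.

**Theorem 3 (Duffin–Schaeffer [18]).** *Let $g$ be entire of exponential type at most $\sigma$, real on $\mathbb R$, with $|g|\le1$ on $\mathbb R$. Then $|g(\xi)|\le\cosh(\sigma\operatorname{Im}\xi)$.*

**Lemma 4.** *Let $B>1$, $0<b\le1$ and $0<a<c_*b\,\beta(B)$. For all small $\varepsilon$, no entire function $F$ that is real on $\mathbb R$ satisfies both (A4) with $A=a/(\varepsilon L)$ and*

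$$|F(u)-(1-b+bu)|\le\varepsilon+\varepsilon^2\qquad(-1\le u\le1).$$

*Proof.* Suppose such functions exist along a sequence $\varepsilon\to0$. Choose $0<t_0<\min(1,B-1)$ so small that

$$\theta:=a\max_k\,k(1+t_0)^{k-1}B^{-k}<c_*b .$$

Put $\tau=\theta/(\varepsilon L)$, $\varepsilon'=\varepsilon+\varepsilon^2$ and $H(t)=1+bt-F(1+t)$. Since $|\operatorname{Im}(u^k)|\le k|u|^{k-1}|\operatorname{Im}u|$, on the disc $|t|\le t_0$ we have

$$|H(t)|\le3e^{\tau|\operatorname{Im}t|},\qquad|H(t)|\le\varepsilon'\ \ (t\le0),\qquad H(t)\ge bt\ \ (t\ge0).$$

Let $L'=\ln(3/\varepsilon')$ and $R=2L'/(\pi\tau)$, which is of order $\varepsilon L^2$. On the plane slit along $(-\infty,0]$ and $[R,\infty)$, define the harmonic function

$$V(t)=\tau\operatorname{Re}\int_0^t\sqrt{\frac{R-s}{s}}\,ds,$$

using the principal root. It equals $0$ on the left slit and $\pi\tau R/2=L'$ on the right slit. In each half-plane, $V-\tau|\operatorname{Im}t|$ is harmonic, is nonnegative on the real axis, and grows at most logarithmically. The Phragmén–Lindelöf principle gives $V\ge\tau|\operatorname{Im}t|$.

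Let $\omega(t)$ be the harmonic measure of the circle $|t|=t_0$ in the disc slit along $[-t_0,0]$. The map $t\mapsto\sqrt t$ shows that $\omega(t)=O(\sqrt{|t|})$. The maximum principle in the doubly slit disc gives

$$\ln(|H(t)|/\varepsilon')\le V(t)+L'\omega(t).$$

Take $t=\varepsilon\zeta$ with $\zeta$ bounded. Then $L'\omega(t)\to0$ and $|t|/R\to0$, so

$$V(t)\le(2+o(1))\,\tau\sqrt{R|t|}=(1+o(1))\sqrt{\Lambda|\zeta|},\qquad\Lambda=8\theta/\pi .$$

By Montel's theorem, a subsequence of $H(\varepsilon\zeta)/\varepsilon'$ converges to an entire function $h$, real on $\mathbb R$. It satisfies $|h(\zeta)|\le e^{\sqrt{\Lambda|\zeta|}}$ everywhere, $|h|\le1$ on the negative axis, and $h(\zeta)\ge b\zeta$ on the positive axis.

Apply Theorem 3 to $h(-\xi^2)$. This gives $b\zeta\le\cosh\sqrt{\Lambda\zeta}$ for all $\zeta>0$. Hence $\Lambda\ge b\max_ss^2/\cosh s$, which means $\theta\ge c_*b$. This is a contradiction. ∎

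### 5. Lower bounds in Theorems 1 and 2

For Theorem 1, fix $0<a<c_*\beta(B)$. Take $G$ from Lemma 3 with $\eta=1$, $A_0=a/(\varepsilon L)$ and $\delta=\varepsilon^2$. Lemma 4 with $b=1$ shows that $\mathcal A^*_\varepsilon(G)\ge a/(\varepsilon L)$ for small $\varepsilon$.

For Theorem 2, let $A_0$ exceed the supremum of $\mathcal A^*_\varepsilon$ over $\mathcal N(B,\eta)$. Apply Lemma 3 with $\delta=\varepsilon$ and $b=1$. The function $u-F(u)$ has modulus at most $2\varepsilon$ on $[-\eta,\eta]$, and at most $B+e^{A_0}$ on $|u|\le B$. At $u_1=(B+1)/2$ it is at least $(B-1)/2$. The two-constants theorem gives

$$(B-1)/2\le(2\varepsilon)^{\omega}(B+e^{A_0})^{1-\omega},$$

where $\omega\in(0,1)$ is the harmonic measure of $[-\eta,\eta]$ at $u_1$ in the slit disc. Thus $A_0=\Omega(L)$. ∎

## Appendix B: Proof of the upper bounds

### 1. Driving the qubit with a network

For a network $g$, let $V[g]=\exp\bigl(-\tfrac i2(X\operatorname{Re}g+Y\operatorname{Im}g)\bigr)$. If $g=\rho e^{i\phi}$ with $\rho$ and $\phi$ real, then

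$$V[g]=R_z(\phi)R_x(\rho)R_z(-\phi).\tag{B1}$$

For one term $\gamma e^{iw\cdot x}$, this is a single-qubit circuit of area $|\gamma|$, because $R_x$ is conjugate to $R_y$ by a $z$ rotation. By the Lie–Trotter formula, every $V[g]$ is a uniform limit of single-qubit circuits of area $\|g\|_1$. We therefore treat $V[g]$ as a gate of that area.

*Proof of Proposition 1.* The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. So $\pi/2-\arcsin G$ is a uniform limit of real networks $g$ with $\|g\|_1\le\pi$. The output of $V[g]$ is $\cos g$, which tends to $G$. ∎

We need the standard factorization of quantum signal processing [12, 19], and recall its short proof.

**Lemma 5.** *Let $p,q$ be polynomials of degree at most $N$ with $|p|^2+|q|^2=1$ on the unit circle. There are $V_0,\dots,V_N\in SU(2)$ such that*

$$V_NR_z(\vartheta)V_{N-1}\cdots R_z(\vartheta)V_0|0\rangle=e^{-iN\vartheta/2}\bigl(p(e^{i\vartheta}),\,q(e^{i\vartheta})\bigr)^{\mathsf T}.$$

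*If $p$ and $q$ have real coefficients, the $V_j$ can be taken to be $y$ rotations.*

*Proof.* For $N\ge1$, the coefficient vectors of $(p,q)$ in degrees $0$ and $N$ are orthogonal. Rotate them to multiples of $|0\rangle$ and $|1\rangle$, by a real rotation if they are real. Dividing the second component by $e^{i\vartheta}$ then lowers the degree by one, and induction applies. ∎

**Lemma 6.** *Let $F$ be odd and entire of exponential type at most $\tau$, with $F(\mathbb R)\subset[-1,1]$. Let $g=\rho e^{i\phi}$ be a network, with $\rho$ and $\phi$ real. For every $\delta>0$, some single-qubit circuit of area at most $(\tau+\delta)\|g\|_1$, applied to $R_z(\phi(x))|+\rangle$, gives $|\langle Z\rangle-F(\rho(x))|\le\delta$ for all $x$.*

*Proof.* With $\operatorname{sinc}t=\sin t/t$, form Levitan's periodization [20]

$$F_h(\vartheta)=\sum_{j\in\mathbb Z}F\Bigl(\frac{\vartheta+2\pi j}{h}\Bigr)\operatorname{sinc}^2\Bigl(\frac\vartheta2+\pi j\Bigr).$$

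The weights sum to one. So $F_h$ is odd and bounded by one, and $F_h(hv)\to F(v)$ locally uniformly as $h\to0$. By the Paley–Wiener theorem and Poisson summation, $F_h$ is a trigonometric polynomial of degree $N\le\tau/h+1$.

The Fejér–Riesz theorem gives $1+F_h=|p-iq|^2$ on the circle, where $p,q$ have real coefficients and degree at most $N$. Replacing $\vartheta$ by $-\vartheta$ gives $1-F_h=|p+iq|^2$. Thus $(p,q)$ is a unit vector with $\langle Y\rangle=F_h$.

Apply Lemma 5 and relabel the axes by $x\to y\to z\to x$. We obtain $N$ gates $R_x(\vartheta)$, interleaved with constant $z$ rotations, that take $|+\rangle$ to a state with $\langle Z\rangle=F_h(\vartheta)$.

Replace each $R_x(\vartheta)$ by $V[hg]$. By (B1), this sets $\vartheta=h\rho$ and conjugates the whole sequence by $R_z(\phi)$. The initial state cancels the first conjugating factor, and the last one commutes with $Z$. The area is $Nh\|g\|_1\le(\tau+h)\|g\|_1$. Take $h$ small. ∎

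### 2. The optimal filter

**Lemma 7.** *Let $\ell:\mathbb R\to\mathbb R$ be smooth and odd, with $\ell'>0$, $\ell(v_0)=1$ and $\ell'(v_0)=b$. Let $\theta>c_*b$. For all small $\varepsilon$, there is an odd entire $F$ of exponential type at most $\theta/(\varepsilon L)$, with $F(\mathbb R)\subset[-1,1]$ and $|F-\ell|\le\varepsilon$ on $[-v_0,v_0]$.*

*Proof.* Since $c_*<1/2$, we may assume $\theta\le b/2$. It suffices to obtain the type and the error up to factors $1+o(1)$, because these are absorbed by slightly lowering $\theta$ and $\varepsilon$. Fix $\gamma\in(0,1)$ with $(1-\gamma)^2\theta>c_*b$, and put

$$\tau=\frac{\theta}{\varepsilon L},\qquad a=\frac{2(1-\gamma)L}{\pi},\qquad r=\frac{\gamma a}{\tau}=\Theta(\varepsilon L^2).$$

Let $Y$ be the even entire solution of Weber's equation

$$Y''=(a-\zeta^2)Y,\qquad Y(0)=1,\quad Y'(0)=0 .$$

Define the entire function $\psi(t)=\varepsilon\bigl(2Y(\sqrt{\tau t})^2-1\bigr)$. It has four properties.

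*(i) $\psi$ has type at most $\tau$.* The power series of $Y$ is majorized by that of the solution of $Y_+''=(a+\zeta^2)Y_+$ with the same initial data. On the positive axis, $Y_+$ lies below the supersolution $\exp(\sqrt a\,\zeta+\zeta^2/2)$.

*(ii) $|\psi(t)|\le\varepsilon$ for $t\le0$.* The function $y(\zeta)=Y(i\zeta)$ solves $y''=-(a+\zeta^2)y$. The quantity $y^2+y'^2/(a+\zeta^2)$ is nonincreasing for $\zeta\ge0$, so $|y|\le1$.

*(iii) $-\varepsilon\le\psi\le1$ on $\mathbb R$.* Only the upper bound for $t>0$ needs proof. Put $Q=(|a-\zeta^2|+1)^{1/2}$ and $W=Y^2+Y'^2/Q^2$. Differentiation gives $W'\le2(Q+|Q'|/Q)W$. Over $[0,\sqrt{a+1}]$, the integral of $Q$ is $\pi a/4+O(\sqrt a)$, and that of $|Q'|/Q$ is $O(\ln a)$. Beyond this interval, $Y^2+Y'^2/(\zeta^2-a)$ is nonincreasing and starts at a value at most $2W$. Hence on the real axis

$$Y^2\le e^{\pi a/2+O(\sqrt a)}=\varepsilon^{-1+\gamma}e^{O(\sqrt L)}=o(1/\varepsilon).$$

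*(iv) $\psi(t)\ge\max\{0,\ell(v_0+t)-1\}$ for $-3\varepsilon/(2b)\le t\le r$.* For $0\le\zeta^2\le\gamma a$, comparison gives $Y\ge\cosh(\sqrt{(1-\gamma)a}\,\zeta)$. By definition, $\cosh s\ge\pi s^2/(8c_*)$. So for $0\le t\le r$,

$$\psi(t)\ge\varepsilon\cosh\sqrt{4(1-\gamma)a\tau t}\ge(1-\gamma)^2\theta t/c_*\ge\ell(v_0+t)-1 .$$

For $-3\varepsilon/(2b)\le t\le0$, put $\zeta^2=\tau|t|$. Then $a\zeta^2\le3/(2\pi)<1/2$ and $\zeta\to0$. By (ii), $y(\zeta)\ge1-(a+\zeta^2)\zeta^2/2\ge3/4$, so $\psi(t)\ge0$.

We now assemble $F$. Let $\sigma$ be a fixed smooth step that rises from $0$ to $1$ on $[0,1]$. Define an odd function by

$$\ell_0(v)=\ell(v)+\sigma\Bigl(\frac{v-v_0}{r}\Bigr)\bigl(1-r-\ell(v)\bigr)\qquad(v\ge0).$$

Its fifth derivative is $O(r^{-4})$. Put $\tau_1=\sqrt L/r=o(\tau)$. Take a real even Schwartz kernel whose Fourier transform is supported in $[-1,1]$ and equals one near zero, and convolve $\ell_0$ with it at scale $1/\tau_1$. The result is an odd entire function $\ell_1$ of type at most $\tau_1$, and Taylor's formula gives

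$$\sup_{\mathbb R}|\ell_1-\ell_0|=O(\tau_1^{-5}r^{-4})=O(\varepsilon L^{-1/2}).$$

Let $\chi$ be the distribution function of the probability density proportional to $\operatorname{sinc}^4(\tau_1v/4)$. It is entire of type at most $\tau_1$. It satisfies $\chi(v)+\chi(-v)=1$, and $\chi(-v)=O(\tau_1^{-3})=o(\varepsilon)$ for $v\ge v_0/2$. Set

$$F_0(v)=\ell_1(v)\bigl[1-\chi(v)\psi(v-v_0)-\chi(-v)\psi(-v-v_0)\bigr].$$

This function is odd and has type at most $\tau+2\tau_1$. By (ii), $|F_0-\ell|\le\varepsilon+o(\varepsilon)$ on $[-v_0,v_0]$.

By (iii), the bracket lies in $[0,1+\varepsilon]$. So $|F_0|\le1+o(\varepsilon)$ wherever $|\ell_0|\le1-\varepsilon$. Every other $v\ge0$ has $t=v-v_0$ in the interval of (iv). There $F_0=\ell_0(1-\psi(t))+o(\varepsilon)$, with $0\le\ell_0\le\ell\le1+\psi(t)$. Hence $|F_0|\le1+o(\varepsilon)$ on all of $\mathbb R$. Dividing $F_0$ by this bound completes the proof. ∎

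### 3. Upper bounds in Theorems 1 and 2

For Theorem 1, let $k$ attain $\beta(B)$ and fix a small $\gamma>0$. Given $G\in\mathcal N(B,1)$, use the signal

$$g=G^k+i\gamma G=\rho(G)\,e^{i\phi(G)},\qquad\rho(u)=u\sqrt{u^{2k-2}+\gamma^2},\qquad\phi(u)=\arg(u^{k-1}+i\gamma).$$

Then $\|g\|_1\le B^k+\gamma B$. The imaginary term makes $\phi$ smooth and makes $\rho$ an odd diffeomorphism of $\mathbb R$, even when $k$ is even. Also $\rho'(1)\to k$ as $\gamma\to0$.

We first prepare the state $R_z(\phi(G))|+\rangle$. Extend $\phi$ from $[-1,1]$ to a smooth real $2\pi$-periodic function. By Jackson's theorem, some trigonometric polynomial $p_1$ of degree $N=O(\varepsilon^{-1/2})$ satisfies $|p_1|\le1$ and $|p_1-e^{-i\phi/2}|\le\varepsilon^4$. Complete $e^{iNu}p_1(u)$ to a unit vector by the Fejér–Riesz theorem, and apply Lemma 5 in degree $2N$.

The resulting $SU(2)$ matrix has first column $(p_1,O(\varepsilon^2))$, so it is within $O(\varepsilon^2)$ of $R_z(\phi(u))$. Each factor $R_z(G)$ is $V[G]$ conjugated by a constant gate, and each constant gate costs at most $\pi$ by Euler's decomposition. The preparation therefore has area $O(\varepsilon^{-1/2})$, uniformly in $G$.

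Now apply Lemma 7 to $\ell=\rho^{-1}$, with error $(1-\gamma)\varepsilon$ and $\theta=(1+\gamma)c_*/\rho'(1)$. Implement the resulting $F$ by Lemma 6 with $\delta=\varepsilon^2$. For small $\varepsilon$ the output is within $\varepsilon$ of $G$, and the total area is at most

$$\frac{1+\gamma}{1-\gamma}\cdot\frac{B^k+\gamma B}{\rho'(1)}\cdot\frac{c_*+o(1)}{\varepsilon L}.$$

Letting $\gamma\to0$ proves Theorem 1.

For Theorem 2, convolve $\max(-1,\min(1,v))$ with the probability density proportional to $\operatorname{sinc}^{2n}\bigl(ev/(1-\eta)\bigr)$, where $n=\lceil L\rceil$. The result $F$ is odd, bounded by one on $\mathbb R$, and entire of type at most $2en/(1-\eta)$. The density is even and has mass $O(e^{-2n})$ outside $[\eta-1,1-\eta]$. Hence $|F(v)-v|=O(\varepsilon^2)$ on $[-\eta,\eta]$. Lemma 6 with $g=G$ and $\phi=0$ gives area $O(BL/(1-\eta))$. ∎

## Appendix C: A single hard target

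We prove Corollary 1. Choose $b_j\in(0,1/2]$ with $9\sum_jb_j\le B-1$. Since $\beta(2)=2$, Lemma 4 applies with the parameters $(2,b_j,c_*b_j)$ in place of $(B,b,a)$. Choose $\varepsilon_j$ decreasing to zero, with $\varepsilon_1<1/e$, such that for all $\varepsilon\le\varepsilon_j$ its conclusion holds and $\lambda(\varepsilon)\le c_*b_j$.

Let $G_j\in\mathcal N(2,1)$ be given by Lemma 3 with

$$A_0=\frac{1}{\varepsilon_{j+1}\ln(1/\varepsilon_{j+1})},\qquad\delta=\varepsilon_{j+1}^2 .$$

Take 1-periodic trapezoidal functions $h_j$ with values in $[0,1]$ and disjoint supports, each equal to one on an interval $I_j\subset[0,1]$. Each can be chosen as twice a unit tent function minus a unit tent of half the width, so that its Fourier coefficients have absolute sum at most 3. Choose integers $n_j$ such that $I_j$ contains an interval $[l/n_j,(l+1)/n_j]$ with $l$ an integer, and put

$$z(x)=1-\sum_jb_j\,h_j(x)\bigl(1-G_j(n_jx)\bigr).$$

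Then $0\le z\le1$, and the Fourier coefficients of $z$ have absolute sum at most $1+9\sum_jb_j\le B$.

Let $\varepsilon_{j+1}\le\varepsilon\le\varepsilon_j$, and suppose a general circuit approximates $z$ within $\varepsilon$. Restrict it to the chosen interval in $I_j$ and change the input affinely. This gives a circuit of the same area that approximates $1-b_j+b_jG_j$ on $[0,1]$. By Lemmas 3 and 4, its area is at least $c_*b_j/(\varepsilon L)\ge\lambda(\varepsilon)/(\varepsilon L)$. ∎
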